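# Ordering the Roots of a Polynomial: Growth Factors and Tropical Backward Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the order of the roots affects rounding errors when the linear factors of a polynomial of degree $d\ge3$ are multiplied together or divided out one at a time. We prove that the roots can always be ordered so that the growth factor is $d^{O(\log\log d)}$ on all connected compact sets at once. A bound $d^{O(1)}$ is impossible, even on the circles around the origin, which govern the tropical backward error. For nonzero roots and small enough unit round-off $u$, we deduce that composite deflation has tropical backward error $d^{O(\log\log d)}u$ with high probability. This requires a small random perturbation of the coefficients, after which the roots of the perturbed polynomial are removed in our order.

## 1 Introduction

Let
$$f=c_0+c_1x+\dots+c_dx^d=c_d(x-x_1)\cdots(x-x_d),\qquad d\ge3 .$$
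Suppose that $c_0c_d\ne0$, and let $\log\gamma_i$ be the height at $i$ of the upper hull of the points $(j,\log|c_j|)$. For approximate roots $\hat X=\{\hat x_1,\dots,\hat x_d\}$, write $c_d\prod_j(x-\hat x_j)=\sum_i\hat c_ix^i$. The *tropical backward error* is
$$\mathrm{TBE}(\hat X)=\max_i|c_i-\hat c_i|/\gamma_i .$$
This measure is due to Tisseur and Van Barel [TVB21]. Telen, Timme and Van Barel [TTVB20] related it, under assumptions on the roots, to the mixed backward error of Mastronardi and Van Dooren [MVD15].

We ask whether two elementary procedures can be made accurate in this measure. *Expansion* multiplies the linear factors together. It is the direct way to evaluate the TBE, for which [TVB21] uses multiple precision. *Deflation* finds one root, divides it out and continues with the quotient.

Both depend on the order of the roots. Take $f=x^d-1$ with $d$ even, and list the roots by their argument. The first half of the factors have modulus at least $\sqrt2$ at $-\sqrt{-1}$, and the second half have modulus at least $\sqrt2$ at $\sqrt{-1}$. So both half-products reach $2^{d/4}$ on the unit circle, where $|f|\le2$. A rounding error in one of them is multiplied by the other.

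For an ordering $X=(x_1,\dots,x_d)$, put $p_{k,l}=\prod_{k<j\le l}(x-x_j)$. Let $K\subset\mathbb C$ be a *continuum*, that is, a connected compact set with more than one point, and let $\|\cdot\|_K$ be the maximum norm. The *growth factor* is
$$\Gamma_K(X)=\max_{0\le k\le l\le d}\frac{\|p_{0,k}\|_K\,\|p_{k,l}\|_K\,\|p_{l,d}\|_K}{\|p_{0,d}\|_K}.$$
The norm-wise backward error involves only the unit circle. The TBE involves every circle $|x|=\rho$, so one ordering has to serve all of them. We call the supremum of $\Gamma_K(X)$ over these circles the *tropical growth factor* $\Gamma(X)$. Our main result is that one ordering serves every continuum.

**Theorem 1.1.** *There is an absolute constant $C$ such that any $d\ge3$ complex numbers, with repetitions allowed, have an ordering $X$ with*
$$\Gamma_K(X)\le d^{\,C\log\log d}\qquad\text{for all continua }K\subset\mathbb C .$$

The exponent cannot be replaced by a constant.

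**Theorem 1.2.** *For every $A>0$ there are polynomials with nonzero roots, of arbitrarily large degree $d$, such that $\Gamma(X)\ge d^A$ for every ordering $X$ of the roots.*

Thus $O(\log d\log\log d)$ guard digits always absorb the growth, and $O(\log d)$ do not. The application to root finding is stated precisely in Theorem 4.3. In short, it says the following.

**Theorem 1.3.** *Let $c_0c_d\neq0$ and $u\le d^{-C\log\log d}$, for a suitable absolute constant $C$. Apply a suitable random relative perturbation of size $d^{O(\log\log d)}u$ to the coefficients, and order the roots of the perturbed polynomial as in the proof of Theorem 1.1. With probability at least $1-2/d^2$, composite deflation in this order gives $\mathrm{TBE}(\hat X)\le d^{O(\log\log d)}u$ with respect to $f$.*

Nothing is assumed about the separation or conditioning of the roots, or about their distance to the tropical roots. However, the order depends on the roots. Theorem 1.3 therefore shows what pivoting can achieve, but does not provide an inexpensive pivoting rule.

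The ordering problem is classical. Wilkinson [Wil63] recommended deflating by increasing modulus, and Peters and Wilkinson [PW71] introduced composite deflation, which makes a single step stable. Stable orderings are known for Chebyshev points [LF71] and Fejér points [FR88]. For general roots, Leja ordering and related schemes are used [Rei91, BEFJ99, CR03]. We will see that both the modulus ordering and the Leja ordering can have exponential growth.

Every ordering satisfies $\Gamma\le C^d$ [Mah60]. Beck [Bec91] showed that partial products with zeros on the unit circle must reach a fixed positive power of $d$. The closest positive result known to us is Yulmukhametov's splitting of certain entire functions into two factors of nearly equal modulus [Yul99]. Here we need $d$ nested splittings. We know of no published bound comparable to Theorem 1.1 for arbitrary roots.

Section 2 relates growth factors to rounding errors. Theorems 1.1 and 1.2 are proved in Section 3, and deflation is treated in Section 4. Section 5 gives the examples for the classical orderings.

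## 2 Growth Factors and Rounding Errors

We use the standard model of complex floating point arithmetic, without overflow or underflow. The letters $C,c$ denote positive absolute constants, unless stated otherwise.

For $g=\sum g_ix^i$ of degree at most $d$, put $M_g(\rho)=\max_i|g_i|\rho^i$ and $\|g\|_\rho=\max_{|x|=\rho}|g(x)|$. The function $\log M_g(e^\tau)$ is the tropical polynomial of $g$. Cauchy's estimate gives
$$M_g(\rho)\le\|g\|_\rho\le(d+1)M_g(\rho).\tag{1}$$
Since $\gamma_i=\inf_\rho M_f(\rho)\rho^{-i}$, a perturbation $\Delta$ of $f$ has tropical size
$$[\Delta]_f:=\max_i\frac{|\Delta_i|}{\gamma_i}=\sup_{\rho>0}\frac{M_\Delta(\rho)}{M_f(\rho)}.\tag{2}$$
Up to a factor $d+1$, the TBE is therefore the largest relative error on a circle around the origin.

**Proposition 2.1.** *Let $\mathcal A$ be an operator on a normed space with $\|g(\mathcal A)\|\le\|g\|_K$ for all polynomials $g$. Suppose that $\hat y_0=b\neq0$ and*
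$$\hat y_k=(\mathcal A-x_k)\hat y_{k-1}+e_k,\qquad \|e_k\|\le\eta\,\|x-x_k\|_K\|\hat y_{k-1}\| .$$
*Then*
$$\|\hat y_d-p_{0,d}(\mathcal A)b\|\le\big((1+\eta\Gamma_K^2)^d-1\big)\|p_{0,d}\|_K\|b\| .$$

*Proof.* From $\|p_{0,d}\|_K\le\|p_{0,l}\|_K\|p_{l,d}\|_K$ we get $\|p_{0,k}\|_K\|p_{k,l}\|_K\le\Gamma_K\|p_{0,l}\|_K$. Applying this twice gives
$$\|p_{0,k-1}\|_K\|x-x_k\|_K\|p_{k,l}\|_K\le\Gamma_K^2\|p_{0,l}\|_K .$$
The error in $\hat y_l$ is $\sum_{k\le l}p_{k,l}(\mathcal A)e_k$. Write its norm as $\epsilon_l\|p_{0,l}\|_K\|b\|$. Then $\epsilon_l\le\eta\Gamma_K^2\sum_{k\le l}(1+\epsilon_{k-1})$, and the claim follows by induction. ∎

This applies to Richardson iteration with a normal matrix whose spectrum lies in $K$. By Theorem 1.1, the parameters can be ordered without knowing $K$.

It also applies to expansion. Let $\mathcal A$ be multiplication by $x$ on polynomials with the norm $\|\cdot\|_\rho$. By (1) we may take $\eta=Cdu$ for every $\rho$. If $d^2\Gamma^2u\le1$, the error $\Delta$ in the computed coefficients thus satisfies $[\Delta]_f\le Cd^3\Gamma^2u$.

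**Remark 1.** Growth does amplify errors. Suppose that $p_{0,d}=pq$ with $p,q$ monic, and that $\|p\|_\rho\|q\|_\rho=\Theta\|pq\|_\rho$. Multiply the largest term of $p$ at radius $\rho$ by $1+u$. If that is the leading term, multiply all the other terms by $1+u$ instead. By (1), the product changes by a polynomial of tropical size at least
$$\frac u{d+1}\Big(\frac\Theta{d+1}-1\Big).$$
All our lower bounds hold for such two-factor ratios $\Theta$, which correspond to $k=l$.

## 3 Orderings for Arbitrary Roots

### 3.1 Balancing the Logarithmic Potential

Put $L=\lceil4\log_2d\rceil$ and $H=\lceil\log_2(3L+1)\rceil$. A *square of level* $s\in\mathbb Z$ is a half-open dyadic square of side $2^{-s}$. We translate the dyadic grid so that
$$\text{two roots at distance }r\text{ share a square at every level with }2^{-s}\ge2^Lr.\tag{3}$$
This is possible. Under a random translation, a given pair is separated at the level with $2^{L-1}r<2^{-s}\le2^Lr$ with probability at most $4\cdot2^{-L}$, and there are fewer than $d^2/2$ pairs.

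Fix a smooth radial probability density supported in the unit disc. Rescale it to radius $\delta$, and let $\Lambda_\delta$ be its convolution with $\log|w|$. This function is smooth, radial and nondecreasing in $|w|$. Moreover,
$$\Lambda_\delta(w)\ge\log|w|\ \text{ with equality for }|w|\ge\delta,\qquad|\nabla\Lambda_\delta(w)|\le\frac C{\max(\delta,|w|)}.\tag{4}$$

A *window* is a square $W$ that contains a root and whose level $s_W$ is a multiple of $L$. Let $t_W(k)$ be the fraction of the roots in $W$ that are among $x_1,\dots,x_k$. Roots are always counted with multiplicity.

**Proposition 3.1.** *The roots can be ordered so that, for all windows $W$, all $k$ and all $x\in\mathbb C$,*
$$\Big|\sum_{x_j\in W}\big(\mathbf 1_{j\le k}-t_W(k)\big)\Lambda_\delta(x-x_j)\Big|\le CLH,\qquad\delta=2^{-s_W-4L}.\tag{5}$$

We use the following theorem of Bansal, Dadush, Garg and Lovett [BDGL19, Theorem 1.3]. Given finitely many vectors $v_P$ of norm at most 1 in a real Hilbert space, there are random signs $\epsilon_P$ with
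$$\mathbb E\exp\Big\langle\theta,\sum_P\epsilon_Pv_P\Big\rangle\le\exp(20\|\theta\|^2)\qquad\text{for all }\theta.\tag{6}$$
We also borrow heavy paths from [ST83], digit-by-digit rounding from [LSV86], and the use of Hilbert space factorizations from [MNT20].

*Proof. Step 1: a binary tree of cells.* Begin with a window containing all roots, as the first *starting square*. If the roots in a starting square $T$ all coincide, stop. Otherwise descend from $T$, always passing to a child with the most roots, until the next level divisible by $L$ is reached.

List the nonempty children that branch off this path by decreasing size, and append the last square of the path. These at most $3L+1$ squares are the *pieces* of $T$. They partition its roots, and each becomes a new starting square. Every piece except the last contains at most half of the roots of $T$.

Bisect the list repeatedly into consecutive sublists of nearly equal length. Each list of at least two pieces that occurs, including the full list, is a *cell* $S$, with halves $S',S''$. We identify a cell with its roots. The cells are the internal nodes of a binary tree, so there are fewer than $d$ of them. Each piece of $T$ lies in at most $H$ cells made from $T$.

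Let $Q(S)$ be the parent of the first piece of $S$, and let $\ell(S)$ be the level of $Q(S)$. Then $S\subset Q(S)$, and each square equals $Q(S)$ for at most $3H$ cells.

Let $\nu_S$ be the uniform probability measure on $S$, and let $N_S(k)$ count its roots in the first $k$ positions. Put
$$\sigma_S=\nu_{S'}-\nu_{S''},\qquad\alpha_S=|S'|/|S|,\qquad e_S(k)=N_{S'}(k)-\alpha_SN_S(k).$$
Then $N_{S'}\nu_{S'}+N_{S''}\nu_{S''}-N_S\nu_S=e_S\sigma_S$. No path crosses a level divisible by $L$, so the cells that subdivide the roots of $W$ are those with $Q(S)\subset W$. By telescoping, the sum in (5) equals
$$\sum_{Q(S)\subset W}e_S(k)\int\Lambda_\delta(x-z)\,d\sigma_S(z).\tag{7}$$

*Step 2: distributing the positions.* We go down the binary tree one generation at a time. The top cell owns the positions $1,\dots,d$. Each cell $S$ owns $|S|$ positions and must give $|S'|$ of them to $S'$.

Assign to its $j$-th position the weight
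$$2^{-L}\big(\lfloor2^L\alpha_Sj\rfloor-\lfloor2^L\alpha_S(j-1)\rfloor\big)\in[0,1].$$
These weights sum to $|S'|$. We round them in rounds $i=L,\dots,1$.

At the start of round $i$, all weights are multiples of $2^{-i}$, and an even number of them in each cell are odd multiples. Pair these positions consecutively within the cell. For a pair $P=(j,j')$ with $j<j'$, add $\epsilon_P2^{-i}$ at $j$ and subtract it at $j'$. The signs are chosen in Step 4. After the last round every weight is 0 or 1, and $S'$ receives the positions of weight 1.

Call $P$ *open at* $k$ if $j\le k<j'$. In each round, each cell has at most one pair open at $k$. Hence
$$e_S(k)=e^0_S(k)+\sum_{i=1}^L2^{-i}\sum_{\substack{P\text{ in }S,\text{ round }i\\ P\text{ open at }k}}\epsilon_P,\qquad|e_S^0(k)|\le2^{-L}.\tag{8}$$
In particular, $|e_S(k)|\le1$ for every choice of signs.

*Step 3: separating the scales.* Fix $W$ and rescale so that $s_W=0$. By (4), the cells with $\ell(S)\ge5L$ contribute at most $Cd2^{-L}$ to (7). Call the other cells in (7) *active in* $W$. They occupy at most $5LH$ generations, and each cell is active in at most five windows.

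The function $\psi=\Lambda_1-\Lambda_{1/2}$ is smooth and supported in the unit disc, and
$$\Lambda_\delta(w)=\Lambda_{2^L}(w)-\sum_{s=-L}^{4L-1}\psi(2^sw).$$
The first term also contributes at most $Cd2^{-L}$. It remains to treat
$$\phi_{S,s}(x)=\int\psi(2^s(x-z))\,d\sigma_S(z)$$
for active $S$ and $-L\le s<4L$. There are three ranges.

(a) *The range $s>\ell(S)$.* We claim that every square $Q\subset W$ of level $s$ satisfies
$$\sum_{S\text{ active},\ \ell(S)<s}|\sigma_S|(Q)\le CH.\tag{9}$$
We may assume that $Q$ contains a root. Let $T_1\subset T_2\subset\cdots$ be the starting squares in $W$ that strictly contain $Q$. Only cells made from these contribute.

A contributing cell made from $T_i$ contains the first piece of $T_i$ that meets $Q$. This is clear if $Q$ lies in a piece. Otherwise $Q$ lies on the path, and the pieces inside it form the end of the list. The cell begins before them, because $\ell(S)<s$. So each $T_i$ supplies at most $H$ terms.

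These terms are at most 2 for $i=1$. For $i\ge2$ they are at most $|Q|/|T_{i-1}|$, where $|\cdot|$ counts roots. We have $|T_i|\ge2|T_{i-1}|$ unless the level of $T_{i-1}$ is divisible by $L$, which happens at most four times. Summing the geometric series proves (9).

The support of $\psi(2^s(x-\cdot))$ meets a bounded number of squares of level $s$. Hence this range contributes at most $CLH$, whatever the signs.

(b) *The range $0\le\ell(S)-s\le3H$.* Let $a_S(x)$ be the sum of $\phi_{S,s}(x)$ over this range. With $h=\ell(S)-s$, we have $|\phi_{S,s}(x)|\le C2^{-h}$, and this term vanishes unless $\operatorname{dist}(x,Q(S))\le2^{h-\ell(S)}$. A geometric sum is dominated by its first term, so
$$a_S(x)^2\le C\sum_{h=0}^{3H}4^{-h}\,\mathbf 1\big[\operatorname{dist}(x,Q(S))\le2^{h-\ell(S)}\big].$$
For a given level and a given $h$, at most $C4^hH$ cells satisfy the condition. Therefore
$$\sum_{S\text{ active}}a_S(x)^2\le CLH^2.\tag{10}$$

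(c) *The range $\ell(S)-s>3H$.* Let $b_S(x)$ be the sum over this range. Writing $\psi(w)=\int\hat\psi(\xi)e^{\mathrm i\xi\cdot w}d\xi$, we have
$$\phi_{S,s}(x)=\int e^{\mathrm i2^s\xi\cdot x}\;\frac{\hat\sigma_S(2^s\xi)}{|\xi|}\;|\xi|\hat\psi(\xi)\,d\xi ,$$
where $\hat\sigma_S(\xi)=\int e^{-\mathrm i\xi\cdot z}d\sigma_S(z)$. Since $\sigma_S$ is a difference of probability measures on $Q(S)$, the middle factor has modulus at most $C2^{-3H}\le CL^{-3}$.

The product of $|\xi||\hat\psi(\xi)|\,d\xi$ with counting measure in $s$ has mass at most $CL$. View its $L^2$ space as a real Hilbert space. Then $b_S(x)$ is the inner product of a vector depending only on $x$ with a vector depending only on $S$. Their norms are at most $C\sqrt L$ and $CL^{-5/2}$.

Similarly, $\mathbf 1[j\le k<j']$ is the inner product of a vector depending on $k$ with a vector depending on $(j,j')$, both of norm at most $C\sqrt L$. To see this, use one coordinate for each dyadic interval of positions, and split $\{1,\dots,k\}$ into at most $L$ such intervals.

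Taking tensor products and rescaling, we obtain, for pairs $P$ in active cells $S$,
$$b_S(x)\,\mathbf 1[P\text{ open at }k]=\langle\theta^W_{x,k},v_P^W\rangle,\qquad\|v^W_P\|\le1,\quad\|\theta^W_{x,k}\|\le C/L.\tag{11}$$

*Step 4: choosing the signs.* Consider one round of one generation. Give each pair $P$ its own unit coordinate vector. Let $v_P$ be the direct sum of this vector and the vectors $v_P^W$ for the windows in which its cell is active, with orthogonal spaces for different windows. Then $\|v_P\|\le\sqrt6$. Conditionally on all earlier choices, choose the signs by applying (6) to $v_P/\sqrt6$.

Fix $W,x,k$, and consider $\sum_Se_S(k)(a_S(x)+b_S(x))$ over the active cells. The terms $e_S^0$ in (8) contribute at most $Cd2^{-L}$. Denote the rest by $Z$. Round $i$ of a generation contributes $2^{-i}\langle\theta,\sum\epsilon_Pv_P\rangle$ to $Z$, where by (11)
$$\|\theta\|^2\le C/L^2+\sum_{S\text{ active, in this generation}}a_S(x)^2 .$$
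The right side is not random. Iterating (6) and using (10) gives
$$\mathbb E\,e^{\zeta Z}\le\exp(C\zeta^2LH^2)\qquad(\zeta\in\mathbb R).$$
Hence $|Z|>BLH$ has probability at most $2\exp(-cB^2L)$.

At most $5d$ windows have an active cell. For each of them, in its rescaled coordinates, take a net of spacing $2^{-5L}$ in the disc of radius 2 around its center. This gives $2^{O(L)}$ triples $(W,x,k)$. For a large constant $B$, some choice of signs satisfies $|Z|\le BLH$ for all of them.

So (5) holds on the nets. The sum in (5) has Lipschitz constant at most $Cd/\delta\le C2^{5L}$, so (5) holds on the discs. Outside the disc the sum is harmonic, and it tends to zero at infinity because its weights add up to zero. The maximum principle completes the proof. ∎

### 3.2 Balanced Potentials imply Small Growth

The next statement contains Theorem 1.1. It also lets the roots move a little, which we need for deflation.

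**Theorem 3.2.** *Order the roots as in Proposition 3.1, and let $K$ be a continuum. Let $p'_{k,l}$ be formed from points $x_j'$ with*
$$|x_j'-x_j|\le d^{-9}\big(\operatorname{diam}K+\operatorname{dist}(x_j,K)\big).$$
*Then, for all $k\le l$,*
$$\|p'_{0,k}\|_K\|p'_{k,l}\|_K\|p'_{l,d}\|_K\le G\,\|p_{0,d}\|_K,\qquad G=d^{\,C\log\log d}.$$

*Proof.* Choose a multiple $s$ of $L$ with $2^{-s-3L}<\operatorname{diam}K\le2^{-s-2L}$, and put $\delta=2^{-s-4L}$. Then $d^4\delta\le\operatorname{diam}K\le4d^8\delta$.

By (3), all roots within distance $d\operatorname{diam}K$ of $K$ lie in one window $W$ of level $s$. If there are no such roots, take any window of this level. For $x_j\notin W$, the function $\Lambda_\delta(x-x_j)$ differs on $K$ by at most $1/d$ from the constant $\kappa_j=\log\operatorname{dist}(x_j,K)$.

For $x\in K$ we have $|x_j'-x_j|\le(5/d)\max(\delta,|x-x_j|)$. So (4) gives
$$\log|x-x_j'|\le\Lambda_\delta(x-x_j)+C/d .$$
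Put $\Phi=\max_{x\in K}\sum_{x_j\in W}\Lambda_\delta(x-x_j)$. By Proposition 3.1,
$$\log\|p'_{k,l}\|_K\le\big(t_W(l)-t_W(k)\big)\Phi+\sum_{k<j\le l,\ x_j\notin W}\kappa_j+CLH .$$
The three bounds for $(0,k)$, $(k,l)$ and $(l,d)$ add up to at most
$$\max_{x\in K}\sum_{j=1}^d\Lambda_\delta(x-x_j)+CLH .$$

The last sum is an average of $\log|p_{0,d}|$ over the disc of radius $\delta$ around $x$. Pommerenke's inequality [Pom59], together with $\operatorname{cap}K\ge\operatorname{diam}K/4$, gives
$$\|dg/dx\|_K\le2e\,d^2\|g\|_K/\operatorname{diam}K\qquad(\deg g\le d).$$
By Taylor expansion, $|p_{0,d}|\le C\|p_{0,d}\|_K$ on that disc. Finally, $LH\le C\log d\log\log d$. ∎

### 3.3 Polynomial Growth is Impossible

We first find an obstruction on trees. A *configuration* is a finite rooted tree with *charges* $z_1,\dots,z_N$ placed on some of its leaves, possibly several on one leaf. The remaining leaves, of which there must be at least one, are *probes*. Let $y\wedge z$ be the depth of the last common ancestor of two leaves. Given times $t_j\in[0,1]$, put
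$$V_t(y)=\sum_j(\mathbf 1_{t_j\le t}-t)\,(y\wedge z_j).$$
We write $\operatorname{osc}V_t$ for the maximum minus the minimum over all probes $y$.

**Lemma 3.3.** *For every $A>0$ there are $h\ge1$ and a configuration of height at most $h$ such that $\int_0^1\operatorname{osc}V_t\,dt\ge Ah$ for all choices of times.*

*Proof.* We use Halász's theorem [Hal81]: for any $n$ points in the unit square, the function
$$(v,v')\mapsto\#\{\text{points in }[0,v]\times[0,v']\}-nvv'$$
has $L^1$ norm at least $c\sqrt{\log n}$. By continuity, repeated points are allowed.

Fix a large $m$. We construct configurations $\mathcal T_h$ of height at most $h$ for which the integral is at least $A'(h-2^m)$, where $A'=c'\sqrt{\log m}$. Taking $h=2^{m+1}$ then proves the lemma.

For $1\le h\le2^m$, take a root with one probe. For $h>2^m$, take a path of length $2^m$. At its node of depth $2^k$, for $k=0,\dots,m$, attach a copy of $\mathcal T_{h-2^k}$ by its root. For $k\ge1$, also attach there a leaf with $J$ *new* charges, where $J$ is large.

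Let $k(j)$ be the index of the node at which $z_j$ is attached, directly or through a copy. On the probes of copy $k$,
$$V_t=V_t^{(k)}+\sum_j(\mathbf 1_{t_j\le t}-t)\min(2^k,2^{k(j)}),$$
where $V^{(k)}_t$ is the function of the copy alone. The convex hull of two intervals is at least as long as the distance between their midpoints plus their mean length. Therefore, for $1\le k\le m$,
$$\operatorname{osc}V_t\ge\tfrac12\big(\operatorname{osc}V_t^{(k)}+\operatorname{osc}V_t^{(k-1)}\big)+2^{k-1}|D_k(t)+R_k(t)|.\tag{12}$$
Here $D_k(t)$ is the sum of $\mathbf 1_{t_j\le t}-t$ over the new charges with $k(j)\ge k$. The remainder $R_k$ involves only charges in the copies. Its total variation is bounded independently of $J$ and of the times. Take $J\ge4$ larger than this bound.

Put $Y=\max_k\int_0^1|D_k+R_k|\,dt$. For $0\le v\le1$ we then have
$$\int_0^{1-1/J}|D_k(t+v/J)-D_k(t)|\,dt\le2Y+1.\tag{13}$$
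For each $t$, consider the points
$$\big(J(t_j-t),\ (m-k(j)+1)/m\big)$$
for the new charges with $t<t_j\le t+1/J$. Let $n(t)$ be their number.

The integrand in (13) is the absolute difference between their count in $[0,v]\times[0,(m-k+1)/m]$ and $v(m-k+1)$. Taking $v=k=1$ gives $\int|n(t)-m|\,dt\le2Y+1$. Rounding $v'$ down to a multiple of $1/m$ now shows that the $L^1$ norm in Halász's theorem, integrated over $t$, is at most $4Y+3$.

If $Y\le\sqrt{\log m}$, then $n(t)\ge m/2$ on a set of measure at least $1/2$, and Halász's theorem bounds $4Y+3$ from below. So in all cases $Y\ge2A'$, for a suitable absolute $c'$.

Integrate (12) for an index $k$ that attains $Y$. By induction, the result is at least
$$A'(h-2^k-2^m)+2^kA'=A'(h-2^m).\qquad∎$$

To transfer this to circles, we use the points where $|f|$ is maximal. Call $(x,x')$ a *tie* if $|x|=|x'|=\rho$ and $|f(x)|=|f(x')|=\|f\|_\rho$. Let $\Theta\le\Gamma(X)$ be the supremum of the two-factor ratios over all $k$ and $\rho$. Evaluating one factor at $x$ and the other at $x'$ shows that every tie satisfies
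$$\big|\log|p_{0,k}(x)|-\log|p_{0,k}(x')|\big|\le\log\Theta.\tag{14}$$
We will add roots of very high multiplicity to the charges. One family of ties forces these roots to be used at equal rates, so that they define the time $t$. A second family measures $V_t$ at the probes.

*Proof of Theorem 1.2.* Take a configuration from Lemma 3.3, with $n-1$ probes. Put $a=6n$, $R=2a+1$ and $\omega=e^{2\pi\mathrm i/R}$. In this proof, implied constants may depend on the configuration, but not on the ordering.

*Step 1: a polynomial whose maximum visits every sector.* Choose $\alpha$ so that the numbers $\beta_j=\cos(2\pi ja/R+\alpha)$, $0\le j<R$, are distinct. Put $g_1=e^{-\mathrm i\alpha}x^{a+1}-e^{\mathrm i\alpha}x^a$. Then
$$\operatorname{Re}g_1(\rho\omega^j)=(\rho^{a+1}-\rho^a)\beta_j .$$
By discrete Fourier expansion, some combination $g_2$ of $x^{a+1},\dots,x^{2a}$ satisfies $\operatorname{Re}g_2(\omega^j)=\text{const}-\beta_j^2/2$. Put
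$$g_0=1+x^R+\epsilon(g_1+\kappa g_2),\qquad I=[1-2\kappa,1+2\kappa],$$
where first $\kappa>0$ and then $\epsilon>0$ are chosen small.

For $\rho\in I$, the maximum of $|g_0|$ on the arc $|x|=\rho$, $|\arg(x\omega^{-j})|\le\pi/R$ equals
$$1+\rho^R+\epsilon\operatorname{Re}(g_1+\kappa g_2)(\rho\omega^j)+O(\epsilon^2).$$
When $\rho^{a+1}-\rho^a=\kappa\beta_i$, the coefficient of $\epsilon$ is $\kappa(\text{const}+\beta_i\beta_j-\beta_j^2/2)+O(\kappa^2)$. This is largest only for $j=i$. So each of the $R$ sectors strictly beats all others for some $\rho\in I$.

*Step 2: the polynomial $f$.* Let $\lambda\to0$, and put
$$\mu=\lambda^{4h},\quad\tau=\lambda^{9h},\quad r=\tau^{2/(3n)},\quad D=\lceil\lambda^{-37h}\rceil .$$
Number the children of each node of the tree. Identify the leaf reached by the choices $i_1,i_2,\dots$ with the real number $1+\lambda^{3h}\sum_\nu i_\nu\lambda^{\nu-1}$. Distinct leaves $y,z$ are then at a distance comparable to $\lambda^{3h+y\wedge z}$, which is much larger than $\mu$.

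Let $\rho_1,\dots,\rho_{n-1}$ be the probes, and let $\xi=e^{2\pi\mathrm i/n}$. Put
$$q_0=0,\qquad q_l(\rho)=\mu^2/2-(\rho-\rho_l)^2\quad(1\le l<n).$$
Hermite interpolation gives a polynomial $\chi$ of degree less than $3n$, with coefficients $O(1)$, such that $\chi(\rho\xi^l)=q_l(\rho)+O(|\rho-1|^3)$ for all $l$. Define
$$\varphi(y)=y^n+\tau\chi(y),\qquad g(x)=g_0(x)+\tau^2\varphi(x/r),\qquad f(x)=g(x)^D\prod_j(x-rz_j).$$
The coefficients of $g-g_0$ are $O(r)$. All roots of $f$ are nonzero, and its degree satisfies $\log d=(37h+o(1))\log(1/\lambda)$.

*Step 3: the outer ties.* On the annulus $|x|\in I$, the function $|f|^{1/D}$ tends uniformly to $|g_0|$. Let $I_j$ be the set of $\rho\in I$ for which sector $j$ contains a maximum point of $|f|$. These sets are closed, they cover $I$, and by Step 1 they are nonempty for small $\lambda$. Hence the ties connect the $R$ sectors into one graph. The points of these ties are close to the corresponding $\omega^j$, and the roots $\zeta_l$ of $g$ are close to $-\omega^l$.

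The Fourier series of $\log|1+e^{\mathrm i\theta}|$ shows that the circulant matrix $(\log|\omega^j+\omega^l|)_{j,l}$ has the following eigenvalues on vectors of sum zero:
$$(-1)^{\nu+1}\frac R2\int_0^1\frac{v^{\nu-1}-v^{R-\nu-1}}{1+v^R}\,dv,\qquad1\le\nu<R .$$
They are nonzero because $R$ is odd. So, for real $w$ of sum zero, the values $\sum_lw_l\log|\omega^j+\omega^l|$ have oscillation at least $c_R\|w\|$, with $c_R>0$. Across some edge of the connected graph they differ by at least $c_R\|w\|/R$.

Put $E_w(x)=\sum_lw_l\log|x-\zeta_l|$. For $\kappa,\epsilon,\lambda$ small enough, independently of $w$, we conclude that some tie near the unit circle has
$$|E_w(x)-E_w(x')|\ge c_R\|w\|/(2R).\tag{15}$$

*Step 4: the inner ties.* Fix a probe $\rho_i$. Let $y=\rho\xi^le^{\mathrm i\theta}$, where $\rho\in[\rho_i,\rho_i+\mu]$ and $|\theta|\le\pi/n$. We have $g_0(ry)=1+O(\tau^4)$ and $|\rho-1|^3=O(\tau)$. Also, $y$ is at distance at least $\mu$ from the charges. Therefore
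$$\frac{\log|f(ry)|-N\log r}{D\tau^2}=\rho^n\cos n\theta+\tau q_l(\rho)+O(\tau^2+\tau|\theta|).$$
The maximum over $\theta$ is $\rho^n+\tau q_l(\rho)+O(\tau^2)$, and it is attained only at $\theta=O(\tau)$.

Since $\tau=o(\mu^2)$, sector $i$ beats sector 0 at $\rho=\rho_i$, while sector 0 beats all others at $\rho=\rho_i+\mu$. By continuity there is a tie $(ry_i,ry_i')$ with $|y_i-\rho_i|=O(\mu)$ and with $y_i'$ bounded away from the charges.

*Step 5: the lower bound.* Fix any ordering. Let $t_j$ be the fraction of the $RD$ roots of $g^D$ that precede $rz_j$. Let $t\in[0,1]$ be a multiple of $1/(RD)$, and let $p$ be the longest initial product containing exactly $tRD$ roots of $g^D$. Write the multiplicity of $\zeta_l$ in $p$ as $tD+w_l$. Then $\sum w_l=0$ and
$$\log|p(x)|=t\log|f(x)|+E_w(x)+U(x/r)+\text{const},$$
where
$$U(y)=\sum_j(\mathbf 1_{t_j\le t}-t)\log|y-z_j| .$$

Across an outer tie, $U(x/r)$ changes by $O(1)$. So (14) and (15) give $\|w\|=O(1+\log\Theta)$.

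Across an inner tie, $E_w$ changes by $O(r\|w\|)$, and $U(y_i')=O(1)$. So (14) gives
$$|U(y_i)|\le(1+o(1))\log\Theta+O(1).$$
On the other hand, $U(y_i)=V_t(\rho_i)\log\lambda+O(1)$, up to a term independent of $i$. Hence
$$\operatorname{osc}V_t\cdot\log(1/\lambda)\le(2+o(1))\log\Theta+O(1).$$
Rounding an arbitrary $t$ down to a multiple of $1/(RD)$ changes $V_t$ by $O(1/D)$. Lemma 3.3 therefore gives $\log\Theta\ge(Ah/2-o(1))\log(1/\lambda)$. Thus $\Theta\ge d^{A/75}$ for small $\lambda$, and $A$ was arbitrary. ∎

**Remark 2.** Polynomial growth also fails on a single continuum known in advance. Place the leaves on the unit circle, at the angles $\sum_\nu i_\nu\lambda^\nu$. Take $f=x^D\prod(x-z_j)$ with $D=\lceil\lambda^{-h-1}\rceil$. In the direction of each probe, draw the segment from 0 to the first point where $|f|=1$, and let $K$ be the union of these segments.

The endpoints lie within $O(D^{-1}\log(1/\lambda))=o(\lambda^h)$ of the probes, and all of them maximize $|f|$ on $K$. Let $t$ be the fraction of the zero roots used in an initial product $p$. At the endpoints, $\log|p|=U$. As in (14), $\log\Gamma_K$ is at least the oscillation of these values. So Lemma 3.3 gives $\Gamma_K\ge d^{A/3}$ for small $\lambda$ and every ordering.

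## 4 Small Growth implies Stable Deflation

We first analyze one step of composite deflation [PW71]. Let $q=\sum_{i=0}^nb_ix^i$ with $b_0b_n\ne0$, and let $a\neq0$ be an approximate root. Choose $m$ with $|b_m||a|^m\ge M_q(|a|)/2$. Starting from $h_{-1}=h_n=0$, compute in floating point
$$h_{i-1}=b_i+ah_i\quad(i=n,\dots,m+1),\qquad h_i=\frac{h_{i-1}-b_i}a\quad(i=0,\dots,m-1).$$
The quotient is $h=\sum_{i<n}h_ix^i$.

**Lemma 4.1.** *If $|q(a)|\le\eta M_q(|a|)$ and $nu\le c$, then $[(x-a)h-q]_q\le C(\eta+n^2u)$.*

*Proof.* Let $\Delta=(x-a)h-q$ and $w_i=\gamma_i|a|^i$, where $\gamma_i$ now refers to $q$. The sequence $w_i$ is log-concave and bounded by $M_q(|a|)\le2w_m$. So $w_j\le2w_i$ whenever $i$ lies between $m$ and $j$.

For $i>m$, the recurrence gives $|h_i||a|^{i+1}\le2\sum_{j>i}w_j\le4nw_i$. Hence
$$|\Delta_i|\le Cu(|b_i|+|ah_i|)\le Cnu\gamma_i .$$
For $i<m$, we similarly have $|h_{i-1}||a|^i\le4nw_i$, and so $|\Delta_i|\le Cu(|b_i|+|h_{i-1}|)\le Cnu\gamma_i$. Finally, $\Delta(a)=-q(a)$ gives $|\Delta_m||a|^m\le C(\eta+n^2u)w_m$. ∎

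If $f$ is ill-conditioned, these small errors can move the remaining roots far enough to spoil the planned order. A random perturbation prevents this. The idea of such a regularization is familiar for eigenvalue problems [BGKS23], and the use of critical values with Koebe's theorem goes back to Smale [Sma81].

**Lemma 4.2.** *Let $0<\varepsilon\le1/4$ and $\tilde f=\sum c_i(1+\varepsilon\omega_i)x^i$, where the $\omega_i$ are independent and uniform in the unit disc. With probability at least $1-2/d^2$, the following holds. Whenever $\deg g\le d$ and $[g-\tilde f]_{\tilde f}\le\beta\le\varepsilon/(4d^3)$, each root $x$ of $g$ satisfies*
$$|x-\tilde x|\le32d^3(\beta/\varepsilon)|\tilde x|$$
*for some root $\tilde x$ of $\tilde f$.*

*Proof.* For $c_m\ne0$, put $F_m=\tilde f/(c_mx^m)$. This function has at most $d$ critical points in $\mathbb C^*$, and $F_m-\varepsilon\omega_m$ does not depend on $\omega_m$. So each critical value lies in the disc $|w|<s:=\varepsilon/d^2$ with probability at most $d^{-4}$. With probability at least $1-2/d^2$, none does for any $m$.

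The values $F_m(0)$ and $F_m(\infty)$ also lie outside this disc. Hence every inverse branch $\phi$ of $F_m$ is univalent on the disc and omits 0. Koebe's one-quarter and growth theorems give
$$|\phi(w)-\phi(0)|\le16|\phi(0)||w|/s\qquad(|w|\le s/2).$$
If $g(x)=0$, then $x\ne0$. Choose $m$ as the index of a largest term of $\tilde f(x)$. By (1) and (2), $|F_m(x)|\le(d+1)(1+\varepsilon)\beta\le2d\beta$. Apply the estimate to the branch through $x$, with $\tilde x=\phi(0)$. ∎

Let $G$ be as in Theorem 3.2, and put $\eta=C_1d^2u$ and $\varepsilon=C_2d^{16}G\eta$. The procedure is as follows.

1. Draw $\tilde f$ as in Lemma 4.2, and round its coefficients to obtain $q_0$.
2. Order the roots $\tilde x_1,\dots,\tilde x_d$ of $\tilde f$ as in Proposition 3.1. Put $\delta=d^{-10}/8$ and form the union of the discs $|x-\tilde x_j|\le\delta|\tilde x_j|$. Let $\Omega_k$ be its component containing $\tilde x_k$.
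3. For $k=1,\dots,d$, choose a floating point number $\hat x_k\in\Omega_k$ with $|q_{k-1}(\hat x_k)|\le\eta M_{q_{k-1}}(|\hat x_k|)$. Compute $q_k$ by composite deflation.

**Theorem 4.3.** *There are absolute constants $C_1,C_2$ such that the following holds if $c_0c_d\ne0$ and $\varepsilon\le1/4$. With probability at least $1-2/d^2$, a choice in step 3 is always available, and every sequence of such choices gives $\mathrm{TBE}(\hat X)\le8\varepsilon$.*

*Proof.* Assume the conclusion of Lemma 4.2, and put $\beta=\varepsilon d^{-13}/512$. Let $\mathcal N$ be the convex set of polynomials $g$ of degree at most $d$ with $[g-\tilde f]_{\tilde f}\le\beta$. They all have degree $d$, and their roots lie in the discs of relative radius $\delta/2$. By continuity, each has as many roots in $\Omega_k$ as $\tilde f$ does. Following a chain of intersecting discs also shows that
$$|x/\tilde x_k-1|\le(1+3\delta)^d-1\le d^{-9}\qquad(x\in\Omega_k).$$

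Put $\hat p_k=\prod_{j\le k}(x-\hat x_j)$ and $g_k=\hat p_kq_k$. We show by induction that $g_k\in\mathcal N$. This is clear for $k=0$. Suppose that it holds up to $k-1$. Then the roots of $q_{k-1}$ can be labeled $x'_k,\dots,x'_d$ with $x_j'\in\Omega_j$. Rounding $x_k'$ gives an admissible choice in step 3, if $C_1$ is large enough.

The leading coefficient of $q_{k-1}$ is at most twice that of $\tilde f$ in modulus. So Theorem 3.2 gives
$$\|\hat p_{k-1}\|_\rho\|q_{k-1}\|_\rho\le2G\|\tilde f\|_\rho\qquad\text{for all }\rho .$$
Now $g_k-g_{k-1}=\hat p_{k-1}\big((x-\hat x_k)q_k-q_{k-1}\big)$. By Lemma 4.1, (1) and (2),
$$[g_k-g_{k-1}]_{\tilde f}\le Cd^2G\eta .$$
Summing these bounds gives $[g_k-\tilde f]_{\tilde f}\le u+Cd^3G\eta\le\beta$, if $C_2$ is large enough. This completes the induction.

It follows that $[g_d-f]_f\le2\varepsilon$. Rescaling $g_d$ to have leading coefficient $c_d$ gives
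$$\mathrm{TBE}(\hat X)\le\frac{4\varepsilon}{1-2\varepsilon}\le8\varepsilon .\qquad∎$$

## 5 Examples

**Example 1 (increasing modulus).** For even $d$, the roots of $x^d-1$ listed by argument have a two-factor ratio of at least $2^{d/2-1}$. An arbitrarily small change in their moduli makes this the order of strictly increasing modulus. The ratio is continuous in the roots, so it remains exponential. The roots in this example are well-conditioned and close in modulus to the exponentials of the tropical roots.

**Example 2 (Leja ordering).** In this ordering, each root maximizes the product of its distances to the earlier ones. Let $d=2m$. Take $m$ distinct roots near $1$ and a much tighter cluster of $m$ roots near $-1$. Once a root near $-1$ has been chosen, all remaining roots near $1$ take priority.

Some initial product is therefore close to $(x-1)^m(x+1)^i$ with $i\in\{0,1\}$. Evaluation at $-e^{\mathrm i/\sqrt m}$ shows that its norm on the unit circle is at least $c2^m/\sqrt m$. The complementary factor has norm close to $2^{m-i}$, and the full product has norm close to $2^m$. Hence $\Gamma\ge c\,2^{d/2}/\sqrt d$.

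## 6 Conclusion

Every polynomial has one ordering of its roots with growth factor $d^{O(\log\log d)}$ on all continua. In this order, expansion is accurate in the tropical measure. After a small random perturbation, so is composite deflation. Polynomial growth cannot be guaranteed, even on the circles around the origin. We have not determined how fast the optimal exponent tends to infinity. We also leave open whether a cheap rule, using only the current quotient, can achieve a similar bound.

## References

[BDGL19] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory Comput.* 15, 2019. Numbering as in arXiv:1708.01079.

[Bec91] J. Beck. The modulus of polynomials with zeros on the unit circle: a problem of Erdős. *Ann. of Math.* 134, 1991.

[BEFJ99] B. Bunk, S. Elser, R. Frezzotti, K. Jansen. Ordering monomial factors of polynomials in the product representation. *Comput. Phys. Commun.* 118, 1999.

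[BGKS23] J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.* 23, 2023.

[CR03] D. Calvetti, L. Reichel. On the evaluation of polynomial coefficients. *Numer. Algorithms* 33, 2003.

[FR88] B. Fischer, L. Reichel. A stable Richardson iteration method for complex linear systems. *Numer. Math.* 54, 1988.

[Hal81] G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2. Academic Press, 1981.

[LF71] V. I. Lebedev, S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.* 11, 1971.

[LSV86] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

[Mah60] K. Mahler. An application of Jensen's formula to polynomials. *Mathematika* 7, 1960.

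[MNT20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[MVD15] N. Mastronardi, P. Van Dooren. Revisiting the stability of computing the roots of a quadratic polynomial. *Electron. Trans. Numer. Anal.* 44, 2015.

[Pom59] Ch. Pommerenke. On the derivative of a polynomial. *Michigan Math. J.* 6, 1959.

[PW71] G. Peters, J. H. Wilkinson. Practical problems arising in the solution of polynomial equations. *J. Inst. Math. Appl.* 8, 1971.

[Rei91] L. Reichel. The application of Leja points to Richardson iteration and polynomial preconditioning. *Linear Algebra Appl.* 154–156, 1991.

[Sma81] S. Smale. The fundamental theorem of algebra and complexity theory. *Bull. Amer. Math. Soc.* 4, 1981.

[ST83] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.

[TTVB20] S. Telen, S. Timme, M. Van Barel. Backward error measures for roots of polynomials. arXiv:2003.09618, 2020.

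[TVB21] F. Tisseur, M. Van Barel. Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder. *Linear Algebra Appl.* 623, 2021.

[Wil63] J. H. Wilkinson. *Rounding Errors in Algebraic Processes.* Prentice-Hall, 1963.

[Yul99] R. S. Yulmukhametov. Solution of the Ehrenpreis factorization problem. *Sb. Math.* 190, 1999.
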